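# Probability of a spectral hole at the band centre of weakly disordered random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson model on a random regular graph of fixed degree $c\ge3$, with site energies uniform in $[-W/2,W/2]$, and ask how the interval $[-\ell W,\ell W]$, $0<\ell<1/2$, can lose its eigenvalues. We let the size $N\to\infty$ first and then $W\to0$. On a typical graph, no choice of the site energies changes the number of these eigenvalues by more than a vanishing fraction. Nevertheless, the interval is emptied, up to $o(N)$ eigenvalues, with a probability that is only exponentially small. We prove that the exponent tends to $\frac{c-2}{2}\ln2+\Lambda^*(\ell)$, where $\Lambda^*$ is the Cramér function of the uniform law. Conditioned on such a hole, the graph is nearly bipartite and the energies are staggered. For all small $W$, the number of eigenvalues obeys no large deviation principle with a convex rate function, so its cumulant generating function cannot be everywhere differentiable. For $\ell\le1/7$ we obtain the limit of this function, on the side that favours depletion, as two straight lines. The proofs rest on a sharp lower bound for the determinant of periodic Schrödinger operators on the regular tree.

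---

The probability that an interval contains no eigenvalues has been a basic quantity of random matrix theory since the work of Dyson [1]. For invariant ensembles, the Coulomb gas method gives the large deviations of the number $\mathcal I_N[a,b]$ of eigenvalues in $[a,b]$, and a macroscopic hole has probability $e^{-\Theta(N^2)}$ [2].

Sparse matrices fluctuate much more. Metz and Pérez Castillo [3] computed the cumulant generating function (CGF) of $\mathcal I_N$ at speed $N$ by the replica method. Assuming it to be differentiable, they obtained the rate function by a Legendre transform. One of their examples is $\mathcal I_N[-L,L]$ for the Anderson model on a random regular graph. The method was later applied to short intervals [4] and to the whole spectral distribution [5], and first-order transitions were found in graphs conditioned on their degrees [6]. Rigorous large deviation principles for local neighbourhoods [7] lead to infinite-dimensional variational problems. These have been analysed for a nearest-neighbour observable [8] but, to our knowledge, not for the eigenvalue count of this model.

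The average in Ref. [3] runs over the site energies and also over the graph. Does the graph take any part in a large deviation? It would seem not to, since apart from superexponentially rare events it looks locally like one and the same tree.

In this paper we show that at weak disorder, with $L$ proportional to $W$, the graph must take part. We compute the limiting exponent of the hole probability, identify the configurations that produce the hole, and show that the differentiability assumption fails in this regime. The mechanism is a Peierls instability [9]. It is well known that a staggered potential opens a gap at zero energy on a bipartite lattice [10,11]. Here the graph first has to become nearly bipartite, and the main work is to prove that nothing else can open the hole.

Let $A$ be the adjacency matrix of a uniformly random simple $c$-regular graph $G$ on $N$ vertices, with $N$ even. Put
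$$H=A+\operatorname{diag}(\epsilon_v),\qquad \epsilon_v=W\xi_v,$$
where the $\xi_v$ are independent and uniform in $[-\frac12,\frac12]$. Throughout, $c\ge3$ and $0<\ell<\frac12$ are fixed, and
$$K=c-1,\qquad \gamma=\sqrt K/c,\qquad L=\ell W .$$
The Kesten–McKay density [12] equals $\gamma/\pi$ at zero, so we normalise the count as
$$X_N=\frac{\mathcal I_N[-L,L]}{k_0N},\qquad k_0=\frac{2\gamma L}{\pi}.$$
For $x>0$, let $\Psi_W^+(x)$ and $\Psi_W^-(x)$ be the upper and lower limits of $-N^{-1}\ln\operatorname{Prob}[X_N\le x]$ as $N\to\infty$. The hole exponents are $\Psi_W^\pm(0)=\lim_{x\downarrow0}\Psi_W^\pm(x)$.

Two costs appear in the answer. The cost of the graph is
$$J(x)=\frac{c-2}{2}\min\{\ln2,\,S(x)\},\qquad S(x)=-x\ln x-(1-x)\ln\frac{1-x}{2}.\tag{1}$$
The cost of the energies is
$$\Lambda^*(m)=\sup_h\,[hm-\Lambda(h)],\qquad \Lambda(h)=\ln\frac{\sinh(h/2)}{h/2}.\tag{2}$$
We write $h_m=d\Lambda^*/dm$ for the maximiser in Eq. (2).

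**Theorem 1.** *(a) For $0\le x<1$, as $W\to0$,*
$$J(x)+\Lambda^*\!\Big(\ell\sqrt{(1-4x/\pi)_+}\Big)-o(1)\le\Psi_W^\pm(x)\le J(x)+\Lambda^*(\ell)+o(1).\tag{3}$$
*In particular,*
$$\lim_{W\to0}\Psi_W^\pm(0)=\psi:=\frac{c-2}{2}\ln2+\Lambda^*(\ell).\tag{4}$$
*(b) For fixed $x>1$, as $\ell\to0$,*
$$\limsup_{W\to0}\,\limsup_{N\to\infty}\,-\frac1N\ln\operatorname{Prob}[X_N\ge x]=O\big(\sqrt\ell\,\ln(1/\ell)\big).$$

If $\ell\to0$ is taken last, both tails are therefore determined. The exponent of the lower tail tends to $J(x)$. This function is concave, is constant for $x\le0.77$, and has infinite slope at $x=1$. The exponent of the upper tail tends to zero. The asymmetry stressed in Ref. [3] thus becomes extreme in narrow central intervals, and it is depletion that is costly.

We turn next to the CGF. Let $\mathcal F_W^\pm(y)$ be the upper and lower limits of $-N^{-1}\ln\langle e^{-yNX_N}\rangle$. This is the function of Ref. [3] evaluated at $y/k_0$.

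**Theorem 2.** *(a) For all sufficiently small $W>0$, $X_N$ satisfies no large deviation principle at speed $N$ with a convex rate function. Hence the CGF cannot both exist and be differentiable on all of $\mathbb R$.*

*(b) Suppose that $4\ell h_\ell\le\pi J(0)$. This holds for every $c\ge3$ if $\ell\le1/7$, and for any fixed $\ell<1/2$ if $c$ is large. Then*
$$\lim_{W\to0}\mathcal F_W^\pm(y)=\min\{y,\psi\}\qquad(y\ge0).\tag{5}$$

Equation (5) describes a first-order transition at $y=\psi$, at which the interval passes directly from its typical content to being empty. The next result describes the empty phase.

**Theorem 3.** *For every $\delta>0$ there are $x_0,W_0>0$ with the following property. Let $0<x\le x_0$ and $0<W\le W_0$, and condition on $X_N\le x$. With probability tending to one as $N\to\infty$, there are signs $\sigma_v=\pm1$ such that all but $\delta N$ edges join opposite signs and*
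$$\frac1N\sum_v\sigma_v\epsilon_v\ge(1-\delta)L .$$

These results follow from a deterministic statement. A sequence of $c$-regular graphs is *tree-like* if it has $o(N)$ cycles of each fixed length. A *labelling* gives each vertex a value $\sigma_v\in\{+1,-1,0\}$, and an edge $uv$ is a *defect* if $\sigma_u\ne-\sigma_v$. In a labelling without defects, the nonzero labels occupy a union of bipartite components. Fix $0<\theta<c-2\sqrt K$, and let $\Pi$ be the spectral projection of $A$ onto $[-c,-c+\theta]$.

**Theorem 4.** *For every $\delta>0$ there is $W_0>0$ such that the following holds for $0<W\le W_0$. Along any tree-like sequence, for all large $N$ and every $\xi\in[-\frac12,\frac12]^N$:*

*(i) some labelling has at most $\delta N$ defects and at most $(X_N+\delta)N$ zeros;*

*(ii) $N^{-1}|\Pi\xi|^2\ge\ell^2(1-4X_N/\pi)-\delta$;*

*(iii) if $\Pi=0$, then $|X_N-1|\le\delta$.*

By Friedman's theorem [13], with probability tending to one all eigenvalues of $A$ other than the largest have modulus at most $2\sqrt K+o(1)$, so that $\Pi=0$. Part (iii) then shows that, on a typical graph, the deviations in Theorem 1 are impossible for small $W$, whatever the site energies.

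A rare potential has no independence that could be used in the cavity equations. We use instead an inequality that holds for every potential. Lift $H$ to the universal cover of each component of the graph. Let $\nu$ be the average, over the $N$ vertices, of the spectral measures at their lifts, and put
$$\Omega(z)=\int\ln|\lambda-z|\,d\nu(\lambda).$$

**Theorem 5.** *For every finite $c$-regular graph, all real site energies and all $z\in\mathbb C$,*
$$\Omega(z)\ge\Omega_*:=\frac12\ln\frac{(c-1)^{c-1}}{c^{\,c-2}}.\tag{6}$$
*Equality holds when $\epsilon=0$ and $z=0$.*

The constant is the one in Schrijver's lower bound on the number of perfect matchings [14]. Our proof starts from the Floquet formula of Banks, Breuer, Garza-Vargas, Seelig and Simon [15]. As in the work of Aizenman, Sims and Warzel on the Lyapunov exponent [16], near-equality forces the imaginary parts of neighbouring Green functions to agree. Here it also forces the alternation in Theorem 4(i). Theorem 4(ii) is a sum rule modelled on one-dimensional estimates of gap lengths [17], with $\Omega-\Omega_*$ in the role of the Lyapunov exponent. All proofs are given in the Supplemental Material.

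Finally, our large deviation results require small $W$ and $L=\ell W$. They do not test the curves computed in Ref. [3] for $L$ of order one. At fixed $\ell$ and $0<x<1$, the two bounds in Eq. (3) differ by at most $\Lambda^*(\ell)$, and we have not determined the exact exponent there.

---

# Supplemental Material

## I. The cavity equations and the determinant bound

Let $\operatorname{Im}z>0$. Let $g_v$ be the diagonal resolvent entry of the lifted operator at a lift of $v$. For an edge $uv$, let $\zeta_{uv}$ be the same entry after the edge to $u$ has been cut. These numbers lie in the upper half-plane, and
$$\frac1{g_v}=\epsilon_v-z-\sum_{w\sim v}\zeta_{vw},\qquad \frac1{\zeta_{uv}}=\epsilon_v-z-\sum_{w\sim v,\ w\ne u}\zeta_{vw}.\tag{S1}$$
With $t_{uv}=\zeta_{uv}\zeta_{vu}$, it follows that
$$\zeta_{uv}=(1-t_{uv})g_v,\qquad g_ug_v=\frac{t_{uv}}{(1-t_{uv})^2}.\tag{S2}$$
The Floquet formula [15, Theorem 2.1], applied to each component, gives
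$$N\Omega(z)=-\sum_v\ln|g_v|-\sum_{\{u,v\}}\ln|1-t_{uv}|,\tag{S3}$$
where the second sum runs over edges.

Under a variation of the energies, Eqs. (S1) and (S2) give
$$-d\ln g_v=g_v\Big(d\epsilon_v-\sum_{u\sim v} d\zeta_{vu}\Big),\qquad -d\ln(1-t_{uv})=g_v\,d\zeta_{vu}+g_u\,d\zeta_{uv}.$$
The terms in $d\zeta$ cancel in Eq. (S3), so
$$d\Omega=\frac1N\operatorname{Re}\sum_vg_v\,d\epsilon_v.\tag{S4}$$

**Proof of Theorem 5.** By conjugation and monotone convergence we may assume $\operatorname{Im}z>0$. Put
$$\Sigma_v=\operatorname{Im}z+\sum_{w\sim v}\operatorname{Im}\zeta_{vw},\qquad q_{vu}=\frac{\operatorname{Im}\zeta_{vu}}{\Sigma_v}.$$
Then $q_{vu}>0$ and $\sum_uq_{vu}<1$. The imaginary part of Eq. (S1) reads $q_{uv}\Sigma_u=|\zeta_{uv}|^2(1-q_{vu})\Sigma_v$. Multiplying this by the equation for the reversed edge, and writing $q=q_{uv}$, $q'=q_{vu}$, $t=t_{uv}$, we obtain
$$|t|^2=\frac{qq'}{(1-q)(1-q')}.\tag{S5}$$
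Hence, by the Cauchy–Schwarz inequality,
$$B:=|1-t|\sqrt{(1-q)(1-q')}\le\sqrt{(1-q)(1-q')}+\sqrt{qq'}\le1.$$

Let $\mathbb E$ denote the average over directed edges. Equations (S2), (S3) and (S5) give
$$2\Omega=-\mathbb E\big[\ln|t|+(c-2)\ln|1-t|\big]=\mathbb Ef(q)-(c-2)\,\mathbb E\ln B,\tag{S6}$$
where $f(q)=K\ln(1-q)-\ln q$. Since $f(1/c)=2\Omega_*$, it suffices to show that $\sum_uf(q_{vu})\ge cf(1/c)$ at each vertex.

The function $f$ is decreasing. It is convex below $q_*=1/(1+\sqrt K)$ and concave above it. Therefore none of the following steps increases the sum.

1. Raise the largest of the $c$ numbers $q_{vu}$ until their total is one. Call its new value $\tilde q_v\ge1/c$.
2. Transfer to it the excess over $q_*$ of each of the other numbers.
3. Replace the other $K$ numbers by their mean.

The resulting sum is $\varphi(\hat q)$ for some $\hat q\ge\tilde q_v$, where
$$\varphi(q)=f(q)+Kf\Big(\frac{1-q}K\Big),\qquad \varphi'(q)=\frac{K^2}{K-1+q}-\frac1q .$$
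The derivative is positive for $q>1/c$. Thus
$$\sum_uf(q_{vu})\ge\varphi(\tilde q_v)\ge\varphi(1/c)=cf(1/c),\tag{S7}$$
which proves Eq. (6). When $\epsilon=0$ and $z\to0$ along the imaginary axis, $t\to-1/K$, and Eq. (S6) gives equality. ∎

**Lemma 1.** *Suppose that $\Omega(z)\to\Omega_*$ along a sequence of graphs, energies and points $z$ in the upper half-plane. Then $g_ug_v\to-\gamma^2$ in probability at a uniformly chosen edge.*

*Proof.* By Eqs. (S6) and (S7), $B\to1$ and $\tilde q_v\to1/c$ in probability. All $c$ numbers $q_{vu}$ are at most $\tilde q_v$, and the $K$ smallest sum to $1-\tilde q_v$. So they all tend to $1/c$. Then $|t|\to1/K$ and $|1-t|\to1+1/K$, which forces $t\to-1/K$. Now use Eq. (S2). ∎

## II. The band centre at weak disorder

We prove Theorem 4 by contradiction. If it fails, there is a sequence of counterexamples along which $W\to0$, with $N$ as large as we wish for each $W$. We suppress the index of the sequence. Define
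$$m^2=\frac{|\Pi\xi|^2}{N},\qquad U(z)=\frac{\Omega(Wz)-\Omega_*}{\gamma W},\qquad \hat\nu(D)=\frac{\pi}{\gamma W}\,\nu(WD)\quad(D\subset\mathbb R).$$

At fixed $W$, along a tree-like sequence, each moment of $\nu$ differs by $o(1)$ from that of the empirical eigenvalue distribution of $H$, uniformly in the energies. By polynomial approximation, the same holds for the integral of any continuous function. We can therefore choose the sequence so that, whenever $\ell'<\ell<\ell''$,
$$\hat\nu(-\ell',\ell')-o(1)\le2\ell X_N\le\hat\nu(-\ell'',\ell'')+o(1).\tag{S8}$$
We may also assume that $m\to m_\infty$. We show that (i)–(iii) all hold eventually along a subsequence.

### A. Expansion on the imaginary axis

We claim that, for fixed $\tau\ge1$,
$$-\frac1{\tau^2}-o(1)\le U(i\tau)-\tau\le\frac{m^2}{2\tau}+\frac1{\tau^2}+o(1).\tag{S9}$$

Take the spectral parameter $i\eta$, with $\eta=W\tau$. For zero site energies, $\zeta_{uv}=i\sqrt b$ and $g_v=ig$, where
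$$1-Kb=\eta\sqrt b,\qquad g=\frac{\sqrt b}{1+b}\le\gamma .$$
As $\eta\to0$, we have $b\to1/K$ and $g\to\gamma$. The corresponding function $\Omega_0$ satisfies $\partial_\eta\Omega_0(i\eta)=g$, so $\Omega_0(i\eta)=\Omega_*+\gamma\eta+o(\eta)$.

Now give the sites the energies $\alpha\epsilon_v$. For complex $|\alpha|<2\tau$ we have $\max_v|\alpha\epsilon_v|<\eta$. Hence $g_v(\alpha)$ is holomorphic on this disc, with positive imaginary part. Carathéodory's inequality bounds its $j$th Taylor coefficient by $2\gamma(2\tau)^{-j}$.

The square of the free resolvent entry between sites at distance $d$ is $-g^2(-b)^d$. Let $A_d$ count the non-backtracking walks of length $d$ in $G$. Their generating function is
$$\sum_{d\ge0}(-b)^dA_d=\chi(A),\qquad \chi(\lambda)=\frac{1-b^2}{(1-b)(1-Kb)+b(\lambda+c)}.$$
The resolvent identity therefore gives, for $0\le\alpha\le1$,
$$\big|g_v(\alpha)-ig-\alpha g^2(\chi(A)\epsilon)_v\big|\le\gamma/\tau^2 .$$
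Integrating Eq. (S4) over $\alpha$, we find
$$\Big|\Omega(i\eta)-\Omega_0(i\eta)-\frac{g^2W^2}{2N}\,\xi\cdot\chi(A)\xi\Big|\le\frac{\gamma W}{\tau^2}.$$
On $[-c,c]$ we have $0<\chi\le\chi(-c)=1/(\eta g)$, and above $-c+\theta$ we have $\chi\le1/(b\theta)$. The quadratic term thus lies between $0$ and $\gamma Wm^2/(2\tau)+O(W^2)$. This proves Eq. (S9).

### B. The sum rule

By Theorem 5, $U$ is a nonnegative harmonic function on the upper half-plane. By Eq. (S9) and Harnack's inequality, it converges locally uniformly along a subsequence to a function $U_\infty$ of the same kind. The Herglotz representation of the limit has the form
$$U_\infty(s+i\tau)=\tau+\frac1\pi\int\frac{\tau\,d\mu(s')}{(s-s')^2+\tau^2},\qquad\mu\ge0,$$
where Eq. (S9) fixes the coefficient of $\tau$. Multiplying Eq. (S9) by $\tau$ in the limit and letting $\tau\to\infty$ gives
$$\mu(\mathbb R)\le\frac\pi2m_\infty^2.\tag{S10}$$

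The derivative $\partial_\tau U$ is the Poisson integral of $\hat\nu$, and it converges to $\partial_\tau U_\infty$. Hence $\hat\nu$ converges vaguely to the boundary measure
$$d\hat\nu_\infty=\lim_{\tau\downarrow0}\partial_\tau U_\infty(s+i\tau)\,ds .$$
If $m_\infty=0$, then $\mu=0$ and $\hat\nu_\infty$ is Lebesgue measure. Equation (S8) then gives $X_N\to1$, which proves (iii).

In general, take the test function $\phi(s)=\sqrt{(\ell^2-s^2)_+}$. Its Poisson integral is $\Phi(z)=\operatorname{Im}(\sqrt{z^2-\ell^2}-z)$, with $\sqrt{z^2-\ell^2}\sim z$ at infinity. With the principal branch,
$$\partial_\tau\Phi=\operatorname{Re}\,(1-\ell^2/z^2)^{-1/2}-1\ge-1 .$$
By Fubini's theorem and Eq. (S10),
$$\int\phi(s)\,\partial_\tau U_\infty(s+i\tau)\,ds=\frac{\pi\ell^2}{2}+\int\partial_\tau\Phi(s'+i\tau)\,d\mu(s')\ge\frac\pi2(\ell^2-m_\infty^2).$$
Let $\tau\downarrow0$, and use $\phi\le\ell$ and Eq. (S8). The result is
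$$2\ell^2\liminf X_N\ge\frac\pi2(\ell^2-m_\infty^2),$$
which proves (ii).

### C. The labelling

We may assume $X_N\le1$, since otherwise the zero labelling works. Let $F_v(z)=g_v(Wz)/\gamma$. The function $\operatorname{Im}F_v$ is the Poisson integral of a measure $\hat\nu_v$, and $\hat\nu$ is the average of these measures. For an integer $p$, define
$$Y_v=\big(\log[F_v(i+1/j)/i]\big)_{j=1}^p\in\mathbb C^p=\mathbb R^{2p},$$
with the principal logarithm.

There are $\ell'<\ell$, $p$ and $r_0>0$, depending only on $\ell$ and $\delta$, such that
$$|Y_v|\le r_0\quad\Longrightarrow\quad\hat\nu_v(-\ell',\ell')\ge\frac{2\ell}{1+\delta/2}.\tag{S11}$$
To see this, fix $\ell'\in(\ell/(1+\delta/2),\ell)$. Holomorphic self-maps of the upper half-plane that tend to $i$ at every point $i+1/j$ tend to $i$ locally uniformly, by Vitali's theorem. Their measures then converge vaguely to Lebesgue measure. So Eq. (S11) holds once $p$ is large and $r_0$ is small.

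At each of the $p$ points, $U$ is bounded, so $\Omega(Wz)\to\Omega_*$. Lemma 1 gives $(F_u/i)(F_v/i)\to1$ there. Each factor has argument in $(-\pi/2,\pi/2)$. Hence $Y_u+Y_v\to0$ in probability at a uniform edge.

Choose $r$ uniformly in $[r_0/2,r_0]$, and independently a uniform unit vector $\omega\in\mathbb R^{2p}$. Put $\sigma_v=0$ if $|Y_v|\le r$, and $\sigma_v=\operatorname{sgn}(\omega\cdot Y_v)$ otherwise. This rule is odd in $Y_v$, and an edge is a defect with probability $O(|Y_u+Y_v|/r_0)$. Some choice of $r$ and $\omega$ therefore has $o(N)$ defects.

By Eqs. (S11) and (S8), the fraction of zeros is at most $(1+\delta/2)X_N+o(1)$. This proves (i), and with it Theorem 4. ∎

## III. Upper bound on the probability

We use the configuration model, in which the graph is simple with probability bounded away from zero [18].

*Short cycles.* If a linear number of cycles have length at most $R$, then $j=\lfloor\delta'N\rfloor$ of them are vertex-disjoint, for some small $\delta'>0$. The expected number of such families is at most $C^j/j!$, with $C=C(c,R)$. By a diagonal argument, there are sets $\mathcal T_N$ of graphs with
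$$N^{-1}\ln\operatorname{Prob}[G\notin\mathcal T_N]\to-\infty$$
such that every sequence drawn from them is tree-like. From now on we restrict to $G\in\mathcal T_N$.

*The cost of the graph.* Let $P$ be an attainable law of the pair of labels on a uniform directed edge, and let $P_1$ be its marginal. Counting pairings with Stirling's formula, as in Ref. [19], the expected number of labellings with this law is
$$\exp\Big\{N\Big[\frac c2\mathcal H(P)-K\mathcal H(P_1)\Big]+O(\ln N)\Big\},\tag{S12}$$
where $\mathcal H$ is the Shannon entropy. If there are no defects and the fraction of zeros is $s$, then $\mathcal H(P)=\mathcal H(P_1)=S(s)$. The bracket then equals $-\frac{c-2}2S(s)$.

Fix $0<x<1$. Since $S$ is concave, its minimum on $[0,x]$ is $\min\{\ln2,S(x)\}$. Let $\mathcal B$ be the event that $G$ has a labelling with at most $\delta N$ defects and at most $(x+\delta)N$ zeros. There are polynomially many laws $P$, and entropy is continuous. Hence
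$$\operatorname{Prob}[\mathcal B]\le e^{-N[J(x)-o_\delta(1)]+o(N)},\tag{S13}$$
where $o_\delta(1)\to0$ as $\delta\to0$.

*The cost of the energies.* Fix $G\in\mathcal T_N$. By the Kesten–McKay law, $\Pi$ has rank $o(N)$. The sphere of radius $\sqrt N$ in its range therefore has a $\delta\sqrt N$-net $\mathcal N$ with $e^{o(N)}$ points. If $|\Pi\xi|\ge m\sqrt N>0$, then $a\cdot\xi\ge(1-\delta)mN$ for some $a\in\mathcal N$.

For $h>0$, the function
$$s\mapsto\Lambda(h\sqrt s)=\sum_{j\ge1}\ln\Big(1+\frac{h^2s}{4\pi^2j^2}\Big)$$
has a strictly negative second derivative. Its distance below its tangent at $s=1$ is quadratic near $1$, positive elsewhere and linear at infinity. That distance is thus at least $\kappa(\sqrt s-1)^2$ for some $\kappa=\kappa(h)>0$. Since $\sum_va_v^2=N$, it follows that
$$\ln\langle e^{h\,a\cdot\xi}\rangle=\sum_v\Lambda(ha_v)\le N\Lambda(h)-\kappa\sum_v(|a_v|-1)^2.\tag{S14}$$
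Markov's inequality and a union bound give, uniformly in $G\in\mathcal T_N$,
$$\operatorname{Prob}\big[|\Pi\xi|\ge m\sqrt N\,\big|\,G\big]\le e^{-N\Lambda^*((1-\delta)m)+o(N)}.\tag{S15}$$

By Theorem 4, for small $W$ and large $N$, the event $X_N\le x$ implies both $\mathcal B$ and the event in Eq. (S15) with $m^2=[\ell^2(1-4x/\pi)-\delta]_+$. The event $\mathcal B$ depends only on $G$, so the two bounds multiply. Letting $N\to\infty$, $W\to0$ and $\delta\to0$, in this order, proves the left inequality in Eq. (3) for $x>0$. The case $x=0$ follows from $\Psi_W^-(0)\ge\Psi_W^-(x)$ on letting $x\downarrow0$.

## IV. Lower bound on the probability

### A. Opening a gap

Requiring $\sigma_v\epsilon_v>L$ at every site would cost more than $\Lambda^*(\ell)$. It is enough to constrain local averages.

**Lemma 2.** *Let $\ell<\ell'<m<\frac12$ and $n\ge1$. The following holds for all sufficiently small $W$, uniformly over bipartite $c$-regular graphs with sublattice signs $\sigma_v$. Suppose that for each directed edge, the average of $\sigma\xi$ over the endpoints of its $K^n$ non-backtracking continuations by $n$ steps is at least $m$. Then $\nu(-\ell'W,\ell'W)=0$.*

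*Proof.* Work on the tree, at a real energy $|E|\le\ell'W$. Set $R_{uv}=\sqrt K\sigma_v\zeta_{uv}$ and $\beta_v=\sigma_v(\xi_v-E/W)/\sqrt K$, so that $|\beta_v|\le1$. The recursion (S1) becomes
$$R_{uv}=\Big(W\beta_v+\frac1K\sum_{w\sim v,\ w\ne u}R_{vw}\Big)^{-1}.\tag{S16}$$

Let $\bar\beta_j$ be the average of $\beta$ over the vertices $j$ steps beyond $v$. For $j\ge n$, the hypothesis gives $\bar\beta_j\ge(m-\ell')/\sqrt K$. We can therefore choose an integer $T$, independent of $W$, $E$, the graph and the energies, such that
$$D_0=\sum_{j=0}^{T-1}\bar\beta_{2j}\qquad\text{and}\qquad D_1=\sum_{j=0}^{T-1}\bar\beta_{2j+1}$$
both lie in $[1,T]$.

Iterate Eq. (S16) $2T$ times, starting from a constant value $M$. At $W=0$ the values alternate between $M$ and $1/M$. Differentiating in $W$ at fixed $\beta$ gives, at $W=0$,
$$\partial_W\ln R_{uv}=-R_{uv}\beta_v-\frac1K\sum_{w\ne u}\partial_W\ln R_{vw}.$$
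The output therefore satisfies
$$\ln R_{uv}=\ln M-W(MD_0-D_1/M)+O(W^2),$$
uniformly in $\beta$. For small $W$, it is below $M$ when $M=2T$ and above $M$ when $M=1/(2T)$.

For arbitrary starting values in $[1/(2T),2T]$ and small $W$, all intermediate values lie in $[1/(4T),4T]$. The output increases with each starting value, because the number of steps is even. So $2T$ steps preserve the interval $[1/(2T),2T]$.

Take the ball of radius $2Tj$ about any vertex $o$, and put $R=1$ on the edges leaving it. This amounts to a change of the energies in its last layer that does not depend on $E$. In Gaussian elimination from the leaves, every pivot $1/\zeta_{uv}$ is nonzero. So is the last one, which equals $\sigma_o\sqrt K(W\beta_o+K^{-1}\sum_wR_{ow})$. This finite matrix therefore has no eigenvalue in $[-\ell'W,\ell'W]$.

As $j\to\infty$, its spectral measure at $o$ converges in moments, hence weakly, to that of the tree operator. The limit gives no mass to $(-\ell'W,\ell'W)$. ∎

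We now bound the probability of the hypothesis of Lemma 2 on a tree-like bipartite graph with $N_1$ vertices. Take $m<m'<\frac12$. Let $Q$ be the product law under which each $\sigma_v\xi_v$ is exponentially tilted to have mean $m'$.

Each of the $cN_1$ conditions is an increasing event in these variables. All but $o(N_1)$ of them involve $K^n$ distinct vertices, and by Hoeffding's inequality each of those fails with probability at most $e^{-2K^n(m'-m)^2}$. The others hold with probability bounded below. By Harris' inequality, they all hold with $Q$-probability at least $e^{-\delta_nN_1-o(N_1)}$, where $\delta_n\to0$ as $n\to\infty$.

Choose $n$ with $\delta_n<2(m'-m)^2$. By Hoeffding's inequality again, we may also require $\sum_v\sigma_v\xi_v\le(2m'-m)N_1$ at negligible cost. Undoing the tilt, the original probability is at least
$$\exp\big\{-N_1[\Lambda^*(m')+h_{m'}(m'-m)+\delta_n]-o(N_1)\big\}.\tag{S17}$$
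The bracket tends to $\Lambda^*(\ell)$ as $m'\downarrow\ell$. On this event, Lemma 2 and the comparison of moments in Sec. II show that only $o(N_1)$ eigenvalues lie in $[-L,L]$.

### B. Completion of the proof of Theorem 1

For $0\le s<1$, let $\mathcal G_s$ be the event that $G$ consists of a connected graph on $2\lfloor sN/2\rfloor$ vertices with $\Pi=0$, and a connected bipartite graph on the other vertices. The first part is absent if $s=0$.

Given a labelling without defects, the two parts are independent configuration models. They are simple with probability bounded below, and they then have the required properties with probability tending to one [13,18]. Each graph in $\mathcal G_s$ has exactly two such labellings. Equation (S12) therefore gives
$$\operatorname{Prob}[\mathcal G_s]=e^{-N\frac{c-2}2S(s)+o(N)}.\tag{S18}$$

Open a gap in the bipartite part, at the cost given by Eq. (S17). For $s=0$ this yields $X_N=o(1)$, so $\Psi_W^+(x)\le\psi+o(1)$ for all $x\ge0$. For $0<s<x$, Theorem 4(iii) applied to the other part yields $X_N\le x$ for small $W$ and large $N$. Letting $s\uparrow x$ and taking the better of the two constructions proves the right inequality in Eq. (3).

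For part (b), take $\mathcal G_{1-s}$ with $s=5x\sqrt\ell<1$. Suppose first that the energies on the two sides of the bipartite part are exactly $0$ and $W/2$. Each singular value $\lambda$ of its biadjacency matrix gives an eigenvalue $E\le0$ with $E(E-W/2)=\lambda^2$. If $\lambda\le W\sqrt\ell/2$, then $|E|\le2\lambda^2/W\le L/2$.

By the Kesten–McKay law, as $N\to\infty$ and then $W\to0$, the number of these singular values is asymptotic to
$$sN\,\frac\gamma\pi\,\frac{W\sqrt\ell}{2}=\frac54\,xk_0N .$$
The eigenvalues stay in $[-L,L]$ if each energy moves by at most $L/2$, which has probability at least $\ell/2$ per site. The exponent is therefore at most
$$\frac{c-2}2S(1-s)+s\ln\frac2\ell=O\big(\sqrt\ell\ln(1/\ell)\big).\qquad∎$$

## V. The first-order transition and the conditioned graph

**Proof of Theorem 2(a).** Since $J(x)/(1-x)\to\infty$ as $x\uparrow1$, we can fix $x<1$ with $J(x)>(1-x)\psi$.

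Suppose that a large deviation principle holds with a convex, lower semicontinuous rate function $\Psi$. Its upper bound gives $\Psi(0)\le\Psi_W^+(0)$. By Theorem 4(iii) and Friedman's theorem, for small $W$ the function $\Psi$ vanishes somewhere in $[1-\delta,1+\delta]$. The large deviation lower bound and convexity then give
$$\Psi_W^+(x)\le\Psi(x-\delta)\le\Big(1-\frac{x-\delta}{1+\delta}\Big)\Psi_W^+(0).$$
For small $\delta$ and all small $W$, this contradicts Eqs. (3) and (4). The statement about the CGF follows from the Gärtner–Ellis theorem [20]. ∎

**Proof of Theorem 2(b).** Restricting the average to typical configurations, or to those with a hole, gives $\mathcal F_W^+(y)\le\min\{y,\psi\}+o(1)$.

For the converse we show that the lower bound in Eq. (3) is at least $(1-x)\psi$. The binary entropy of $x$ is at least $2\ln2\,\min\{x,1-x\}$, so
$$J(x)-(1-x)J(0)\ge J(0)\min\{x,\,2(1-x)\}.$$
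It remains to bound
$$\Delta=(1-x)\Lambda^*(\ell)-\Lambda^*\Big(\ell\sqrt{(1-4x/\pi)_+}\Big)$$
by the right-hand side. By convexity of $\Lambda^*$ and the hypothesis,
$$\Delta\le(1-x)\ell h_\ell\le(1-x)J(0),\qquad \Delta\le\frac4\pi x\,\ell h_\ell\le xJ(0),$$
as required.

Now split the average according to the value of $X_N$, using a fine finite partition of $[0,1-\delta]$ and the event $X_N>1-\delta$. This gives
$$\liminf_{W\to0}\mathcal F_W^-(y)\ge\min_{0\le x\le1}\,[xy+(1-x)\psi]=\min\{y,\psi\}.$$

Lastly, $\Lambda'(1.9)>1/7$. So $\ell\le1/7$ implies $4\ell h_\ell<7.6/7<\frac\pi2\ln2\le\pi J(0)$. ∎

**Proof of Theorem 3.** Fix small $\rho,\theta>0$. Call a net vector $a\in\mathcal N$ *flat* if $\sum_v(|a_v|-1)^2\le\rho^2N$.

Apply Sec. III with $x=x_0$ and a tolerance $\delta'$. On the event $X_N\le x_0$, the event $\mathcal B$ holds and some $a\in\mathcal N$ satisfies $a\cdot\xi\ge m_1N$, where $m_1\to\ell$ as $x_0,\delta'\to0$. By Eqs. (S13) and (S14) with $h=h_\ell$, the probability that this happens with a vector that is not flat has exponent at least
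$$J(x_0)-o_{\delta'}(1)+h_\ell m_1-\Lambda(h_\ell)+\kappa\rho^2 .$$
For small $x_0$ and $\delta'$, this exceeds $\psi+\kappa\rho^2/2$. For small $W$, on the other hand, $\Psi_W^+(x)\le\Psi_W^+(0)<\psi+\kappa\rho^2/2$. Hence, conditionally on $X_N\le x$, a flat vector with $a\cdot\xi\ge m_1N$ exists with probability tending to one.

Let $\sigma_v$ be the sign of $a_v$, chosen arbitrarily if $a_v=0$. Then $|\sigma-a|\le\rho\sqrt N$, so $\sigma\cdot\xi\ge(m_1-\rho/2)N$. Since $a$ lies in the range of $\Pi$ and $0\le A+c\le2c$, the number of edges joining equal signs is
$$\tfrac14\,\sigma\cdot(A+c)\sigma\le\tfrac14\big(\sqrt\theta+\rho\sqrt{2c}\big)^2N .$$
Taking $\rho$, $\theta$ and $\ell-m_1$ small in terms of $\delta$ proves the theorem. ∎

---

## References

[1] F. J. Dyson, J. Math. Phys. **3**, 140, 157, 166 (1962).

[2] R. Marino, S. N. Majumdar, G. Schehr, and P. Vivo, Phys. Rev. Lett. **112**, 254101 (2014).

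[3] F. L. Metz and I. Pérez Castillo, Phys. Rev. Lett. **117**, 104101 (2016); arXiv:1603.06003.

[4] F. L. Metz and I. Pérez Castillo, Phys. Rev. B **96**, 064202 (2017).

[5] E. Guzmán-González and I. Pérez Castillo, arXiv:2606.17868.

[6] E. Guzmán-González, I. Pérez Castillo, and F. L. Metz, arXiv:1909.10564.

[7] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).

[8] I-H. Chen, I. Lee, K. Ramanan, and S. Yasodharan, arXiv:2603.01322.

[9] R. E. Peierls, *Quantum Theory of Solids* (Oxford University Press, 1955).

[10] T. Kennedy and E. H. Lieb, Physica A **138**, 320 (1986).

[11] M. Embree and J. Fillman, arXiv:1701.00863; R. Han and S. Jitomirskaya, arXiv:1707.03482.

[12] B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

[13] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[14] A. Schrijver, J. Combin. Theory Ser. B **72**, 122 (1998).

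[15] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig, and B. Simon, arXiv:2309.00437.

[16] M. Aizenman, R. Sims, and S. Warzel, Probab. Theory Relat. Fields **136**, 363 (2006).

[17] P. Kargaev and E. Korotyaev, Commun. Math. Phys. **169**, 597 (1995).

[18] N. C. Wormald, in *Surveys in Combinatorics, 1999* (Cambridge University Press, 1999), p. 239.

[19] Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).

[20] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
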